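# Local rearrangements can miss the error exponent of ASTRAL by a factor linear in the number of species

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ independent, error-free gene trees from the multispecies coalescent, exact ASTRAL returns a wrong species tree with probability $e^{-IN+o(N)}$. Chan, Li and Scornavacca bounded this probability from below by the probability that a nearest-neighbour interchange (NNI) improves the quartet score of the true tree. We determine how much this step can lose when the species tree has a short branch. We construct species trees on $n$ taxa for which every NNI has exponent at least $cnI$. Conversely, for every species tree whose shortest internal branch is below a threshold depending on $n$, some NNI has exponent at most $CnI$. Here $c$ and $C$ are absolute constants. The construction extends to larger neighbourhoods: if $n\ge5r^2$, the wrong trees that miss at most $r$ branches can all have exponent at least $cnI/r^2$. In particular, for large $n$ there are species trees on which ASTRAL, conditional on making an error, misses $\Omega(\sqrt n)$ branches with probability tending to 1 as $N\to\infty$.

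**Keywords:** species tree, error exponent, rogue taxon, multispecies coalescent

**MSC Classification:** 60F10, 60J90, 92D15

## 1 Introduction

The genealogy of a gene need not match the tree of the species that carry it. When the cause is incomplete lineage sorting, the standard model is the multispecies coalescent (MSC; Rannala & Yang, 2003). ASTRAL (Mirarab et al., 2014) estimates the species tree by maximising the number of quartet topologies that it shares with the input gene trees, and it is statistically consistent under this model. We consider its exact version throughout.

Shekhar, Roch, and Mirarab (2017) showed that ASTRAL needs of order $l_{\min}^{-2}\ln n$ genes in the worst case, where $n$ is the number of species and the length $l_{\min}$ of the shortest internal branch is small. Chan, Li, and Scornavacca (2022) instead fixed the species tree and let the number $N$ of genes grow. For four species they found that $\ln P(\text{error})\sim f(p)N$, where $p$ is the probability of the correct quartet topology and $f$ is an explicit negative function. For a general tree they gave the following bounds on the growth constant $\alpha$ in $\ln P(\text{error})\sim\alpha N$:

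$$\max_e f(p_e)\,|A_e||B_e||C_e||D_e|\;\le\;\alpha\;\le\;f(p_{\min}).\tag{1}$$

Here $A_e,B_e,C_e,D_e$ are the four clades around the internal branch $e$. Under the MSC, $p_e=1-\frac23\exp(-l_e)$ for a branch of length $l_e$, and $f(p_{\min})\sim-\frac34l_{\min}^2$ as $l_{\min}\to0$.

Their lower bound is derived in two steps. The first keeps only the errors in which a nearest-neighbour interchange (NNI) outscores the true tree. The second treats the quartets around the interchanged branch as independent. Chan et al. attribute the slack in their simulations to the second step, which suggests that a better treatment of the dependence might recover $\alpha$. The first step has counterparts elsewhere. The lower bounds of Shekhar et al. also come from errors around a single branch, and the branch support of Sayyari and Mirarab (2016) assumes that the four surrounding clades are correct. We know of no earlier estimate of what this step loses in the exponent.

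In this paper, we show that the first step alone can lose a factor of order $n$, however precisely the dependence is handled. Taking into account all trees that miss at most $r$ branches can still lose a factor of order $n/r^2$, for $n\ge5r^2$. On the same examples, the upper bound in (1) is correct up to a constant. We then prove a converse for NNIs: if $l_{\min}$ is small enough in terms of $n$, the loss is $O(n)$, whatever the topology and the other branch lengths. The worst-case loss as $l_{\min}\to0$ is therefore $\Theta(n)$.

Our examples contain a rogue taxon, one whose position is unstable (Wilkinson, 1996). An NNI moves a whole clade, so the noise in its score is averaged over many gene lineages. Moving one taxon a long way breaks many branches, but the noise from its lineage is not averaged. We amplify this noise with a large clade that tends to coalesce into a single lineage, an idea suggested by the explanation that Shekhar et al. give for their double-quartet simulations.

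## 2 Error exponents for short branches

Let $S$ be a rooted binary species tree on $n\ge4$ taxa, with positive branch lengths in coalescent units. One gene copy is sampled from each species, and ASTRAL receives $N$ independent, error-free, unrooted gene trees. Splits, quartets and $l_{\min}$ refer to the unrooted version of $S$. We write $l_q$ for the length of the internal path of a quartet $q$.

Let $T\ne S$ be an unrooted binary topology. We call a quartet *wrong* if $T$ and $S$ resolve it differently. For a gene tree $G$, the score of $S$ minus the score of $T$ is

$$Z_T=\sum_{q\text{ wrong}}h_q,\qquad h_q=\mathbf 1\{G|_q=S|_q\}-\mathbf 1\{G|_q=T|_q\}.$$

Under the MSC, $\mathbb Eh_q=1-e^{-l_q}$ (Allman, Degnan, & Rhodes, 2011). Let $d(T)$ be the number of splits of $S$ missing from $T$. This is half the Robinson–Foulds distance, and it equals 1 exactly when $T$ is an NNI of $S$.

**Definition 1** *The exponent of $T$ is $I(T)=-\ln\min_{t\ge0}\mathbb Ee^{-tZ_T}$. We put*
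$$I=\min_{T\ne S}I(T),\qquad I_r=\min_{1\le d(T)\le r}I(T).$$

The variable $Z_T$ is bounded, has positive mean, and is negative when $G=T$. By Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3), $T$ outscores $S$ with probability $e^{-I(T)N+o(N)}$, whether or not ties are counted, and $0<I(T)<\infty$. There are finitely many trees, so $\alpha=-I$. For the same reason, the best lower bound on $\alpha$ that can be obtained from NNIs is $-I_1$.

To compare these quantities, we take a sequence of species trees with a fixed rooted topology, whose branch lengths converge in $[0,\infty]$ and satisfy $l_{\min}\to0$. Let $S_0$ be the limiting rooted tree, with internal branches of length zero contracted. Gene tree probabilities are polynomials in the quantities $e^{-l}$, so they converge to those of the MSC on $S_0$. We write $\mathbb E_0$ for expectation under this limit.

An internal branch of the unrooted tree is *short* if its length tends to 0. A tree $T\ne S$ is *admissible* if it misses only short branches. For such a tree, put

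$$\mu_T=\sum_{q\text{ wrong}}l_q,\qquad\sigma_T^2=\mathbb E_0Z_T^2.$$

**Lemma 1** *If $T$ is admissible, then $\sigma_T>0$ and $I(T)\sim\mu_T^2/(2\sigma_T^2)\to0$. Otherwise, $I(T)$ is bounded away from 0.*

*Proof* If $T$ is admissible, the internal path of every wrong quartet consists of short branches. Thus $\mathbb EZ_T\sim\mu_T\to0$. The event $G=S$ has positive probability under $S_0$, so $\sigma_T>0$. Uniformly along the sequence,
$$\ln\mathbb Ee^{-tZ_T}=-t\,\mathbb EZ_T+\tfrac12t^2\operatorname{Var}Z_T+O(t^3).$$
By convexity the minimum is attained at some $t=O(\mu_T)$, which gives the formula.

If $T$ misses a branch that is not short, some quartet with two taxa on each side of that branch is wrong. Then $\mathbb EZ_T$ is bounded away from 0, and Hoeffding's lemma gives $I(T)\ge(\mathbb EZ_T)^2/(2n^8)$. $\square$

We now estimate $\sigma_T$. A *polytomy* is a vertex $z$ of $S_0$ with degree at least 4. Removing $z$ divides the taxa into *blocks*, and we write $w_i$ for the size of block $i$. If $z$ is not the root, one block $H$ consists of the taxa that do not descend from $z$. The other blocks, and the gene lineages that reach $z$ from them, are called *lower*.

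An admissible tree $T$ refines $S_0$. Each wrong quartet therefore has its taxa in four different blocks of a unique polytomy $z$, and we say that it is *at* $z$. Its topologies in $S$ and $T$ depend only on these four blocks.

Fix $z$. On the branch above $z$, or in the root population, we use the paintbox construction of Kingman (1982). This is a random family of partitions of $[0,1]$ into intervals, which coarsen with time and are finite at each positive time. Each lower lineage $x$ receives an independent uniform mark $\xi_x$, and two lineages have merged when their marks lie in the same interval. Let $\omega$ consist of these partitions, together with the remaining genealogy of the taxa in $H$ and the intervals at the top of the branch.

The history below $z$, the environment $\omega$ and the marks are independent. Given the first two, any bounded function $F$ of the marks is a sum of orthogonal *components*
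$$F_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E_0[F\mid\omega,\ (\xi_x)_{x\in J'}],$$
indexed by sets $J$ of lower lineages (Hoeffding, 1948; Efron & Stein, 1981).

After ordering its taxa, each $h_q$ has the form
$$g(x,y,u,v)=\mathbf 1\{xy|uv\}-\mathbf 1\{xu|yv\},$$
where $xy|uv$ denotes the event that $G$ displays this topology. The function $g$ changes sign when $y$ and $u$ are exchanged, and when $x$ and $v$ are exchanged. Since permuting any three lineages permutes the three topologies, we also have the following symmetry.

**(S)** The conditional mean of $g$ is 0 whenever the marks of three of its lower lineages are integrated out.

**Definition 2** *For a lower block $i$, let $\rho_i^2$ be the probability under $S_0$ that two independent uniform taxa of $i$ reach $z$ on the same lineage. For the block $H$, let $\rho_H^2=\mathbb E_0\psi^2$, where*
$$\psi(\omega,\xi_y)=\frac1{|H|}\sum_{x\in H}\mathbb E_0[g(x,y,u,v)\mid\omega,\xi_y]$$
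*and $y,u,v$ are distinct lower lineages. For a union $X$ of blocks, let*
$$\rho(X)^2=|X|^{-2}\sum_{i\subseteq X}\rho_i^2w_i^2.$$

All these quantities are at most 1. A lower block has $\rho_i^2\ge1/w_i$, so $\rho(X)^2\ge1/|X|$ whenever $X$ does not contain $H$.

**Lemma 2** *Let $\mathcal F$ be a set of wrong quartets at $z$, membership of which depends only on the four blocks. Let $W_{ij}$ be the number of its quartets that meet the distinct blocks $i$ and $j$. Then*
$$\mathbb E_0\Big(\sum_{q\in\mathcal F}h_q\Big)^2\le\sum_{\{i,j\}}\rho_i^2\rho_j^2W_{ij}^2.$$
*In particular, if $\mathcal F=Y_1\times Y_2\times Y_3\times Y_4$ for disjoint unions of blocks, the right side is $|\mathcal F|^2\sum_{s<t}\rho(Y_s)^2\rho(Y_t)^2$.*

*Proof* For a set $Q$ of four blocks occurring in $\mathcal F$, let $\bar h_Q$ be the average of $h_q$ over its quartets. To compute $\mathbb E_0\bar h_Q\bar h_{Q'}$, choose a uniform taxon from each lower block of $Q$, and independently from each lower block of $Q'$. Keep the averages over $H$. Condition on these choices and on the history below $z$, and let $J$ be the set of lineages common to the two choices. The two factors are independent given $\omega$ and the marks of $J$.

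- If $J$ is empty, both conditional means vanish by (S).
- If $|J|=1$, a factor not involving $H$ has conditional mean 0 by (S). A factor involving $H$ has conditional mean $\psi$, $-\psi$ or 0. The expected product is therefore at most $\rho_H^2$ if $H\in Q\cap Q'$, and is 0 otherwise.
- If $|J|\ge2$, the expected product is at most 1.

The lower blocks $i\in Q\cap Q'$ contribute a lineage to $J$ independently, with probabilities $\rho_i^2$. Hence
$$\mathbb E_0\bar h_Q\bar h_{Q'}\le\sum_{\{i,j\}\subseteq Q\cap Q'}\rho_i^2\rho_j^2.$$
Multiply by the numbers of quartets in $Q$ and $Q'$, and sum. $\square$

For lower bounds, let $X,Y,U,V$ be disjoint unions of blocks, and let $x$ and $y$ be lower lineages from $X$ and $Y$. Define
$$\varphi(\omega,\xi_x,\xi_y)=\frac1{|U||V|}\sum_{u\in U,\,v\in V}\mathbb E_0[g(x,y,u,v)\mid\omega,\xi_x,\xi_y].$$
This function does not depend on the history below $z$. If neither $U$ nor $V$ contains $H$, all its terms equal one function $\varphi_0$, which by (S) is the $\{x,y\}$-component of $g$.

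**Lemma 3** *Let $\gamma=1/150$.*

*(a) We have $\mathbb E_0\varphi^2\ge\gamma$.*

*(b) Let $e$ be a short branch contracted to $z$, and let $X$ be any of the four clades around it. One of the two NNIs $T$ at $e$ satisfies*
$$\frac{\sigma_T}{\mu_T}\ge\sqrt{\frac\gamma n}\;\frac{\rho(X)}{l_e}.$$

*Proof* (a) Let $\mathcal A$ be the event that $x$ and $y$ merge within $t=1/40$ coalescent units above $z$. It is determined by $\omega,\xi_x,\xi_y$ and has probability $1-e^{-t}$. On $\mathcal A$ we have $g=1$, unless the four lineages undergo at least two mergers by time $t$. The first two mergers have rates at most 6 and 3, so this exception has probability at most $9t^2$. Thus
$$\mathbb E_0[\varphi\mathbf 1_{\mathcal A}]\ge1-e^{-t}-18t^2>0.013,$$
and the Cauchy–Schwarz inequality gives $\mathbb E_0\varphi^2\ge0.013^2/t>\gamma$.

(b) Choose another clade $Y$ around $e$ that does not contain $H$. Name the remaining clades $U,V$ so that $S$ has one of the topologies $XY|UV$ and $XU|YV$, and let $T$ have the other. Put $W=|X||Y||U||V|$. Then $\mu_T=Wl_e$, and $Z_T/W$ is, up to sign, the average $\bar g$ of $g$ over $X\times Y\times U\times V$. Let $\beta_x$ be the fraction of the taxa of $X$ carried by the lower lineage $x$, and define $\beta_y$ likewise.

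Suppose first that $X$ does not contain $H$. By (S), $\varphi$ has no constant component. Write $\varphi=\varphi_1+\varphi_2+\varphi_{12}$ for its decomposition. The components of $\bar g$ indexed by $\{x\}$, $\{y\}$ and $\{x,y\}$ are $\beta_x\varphi_1$, $\beta_y\varphi_2$ and $\beta_x\beta_y\varphi_{12}$. Both $\sum\beta_x^2$ and $\sum\beta_y^2$ are at most 1. Given the history below $z$, the second moment of $\bar g$ is therefore at least $\gamma\sum\beta_x^2\sum\beta_y^2$.

If $X$ contains $H$, the components indexed by $\{x,y\}$ and $\{y\}$ are $\beta_x\beta_y\varphi_0$ and $(|H|/|X|)\beta_y\psi$. The conditional second moment is then at least
$$\Big(\gamma\sum\beta_x^2+\rho_H^2|H|^2/|X|^2\Big)\sum\beta_y^2.$$

Different lower blocks have independent histories. In both cases, taking expectations gives $\sigma_T^2\ge\gamma W^2\rho(X)^2\rho(Y)^2$. Finally, $\rho(Y)^2\ge1/n$. $\square$

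## 3 Species trees with non-local errors

We now construct trees for which every nearby alternative has a much larger exponent than one distant alternative.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For all integers $r\ge1$ and $n\ge5r^2$, there are species trees on $n$ taxa, with $l_{\min}$ as small as desired, for which under the MSC*
$$I_r\ge c\,\frac n{r^2}\,I\qquad\text{and}\qquad|f(p_{\min})|\ge cI.$$

*Proof* Let $M=\lfloor n/5\rfloor$, and let $k\ge0$ be the largest integer with $r^24^k\le M$. Then $M\ge n/10$ and
$$4^{-k}\le40r^2/n.\tag{2}$$
Put $m=r(k+1)+2$, and divide the taxa into sets $X_0,\dots,X_m$ with sizes
$$w_i=4^{\lfloor i/r\rfloor}\quad(0\le i\le m-3),\qquad w_{m-2}=w_{m-1}=M.$$
The set $X_m$ takes the remaining taxa. Since $w_0+\dots+w_{m-3}\le\frac43r4^k\le\frac43M$, we have $w_m\ge M$. The set $X_0$ consists of a single taxon $a$.

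Take a path $u_1,\dots,u_{m-1}$. Attach a clade on $X_i$ to $u_i$ for $1\le i\le m-1$, attach $a$ to $u_1$, and attach a clade on $X_m$ to $u_{m-1}$. Give the branch $e_i=u_iu_{i+1}$ the length
$$\varepsilon\,\min(w_i,4^k)^{-1/2}\qquad(1\le i\le m-2),$$
and root the tree at the midpoint of $e_{m-2}$.

The clades have arbitrary topologies and branch lengths that do not depend on $\varepsilon$. For $i<m$, the non-pendant branches of $X_i$, including its stem, have total length at most $1/n$. The stem of $X_m$ has length 1.

Now let $\varepsilon\to0$, so that eventually $l_{\min}=\varepsilon2^{-k}$. The only polytomy is the root, and its blocks are the $X_i$. We have $\rho_i^2\le1/w_i+1/n\le2/w_i$ for $i<m$. Hence
$$\rho(X)^2\le2/|X|\ \text{ if }X\text{ does not contain }X_m,\qquad\rho_m^2\ge1-e^{-1}>\tfrac12.\tag{3}$$

*Nearby trees.* Let $T$ be admissible with $d(T)\le r$. Its missing branches form maximal runs $e_i,\dots,e_j$ with $j\le i+r-1$. Contracting such a run gives a vertex that divides the taxa into the parts
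$$X_0\cup\dots\cup X_{i-1},\qquad X_i,\ \dots,\ X_{j+1},\qquad X_{j+2}\cup\dots\cup X_m.$$
Both $S$ and $T$ refine the tree in which all runs are contracted. The wrong quartets therefore form a disjoint union of products $\mathcal F$ of four parts from a single run.

Consider one such product, and put $b=w_{i-1}$. Every part except the last has at least $b$ taxa, so (3) and Lemma 2 give
$$\mathbb E_0\Big(\sum_{q\in\mathcal F}h_q\Big)^2\le\frac{12|\mathcal F|^2}b.$$
The quantity $\min(w_i,4^k)$ grows by a factor of at most 4 in $r$ steps. Every branch in the run thus has length at least $\varepsilon/(2\sqrt b)$, and $\mathcal F$ contributes at least $\varepsilon|\mathcal F|/(2\sqrt b)$ to $\mu_T$. Summing over the products with the triangle inequality in $L^2$ gives
$$\mu_T^2/\sigma_T^2\ge\varepsilon^2/48.\tag{4}$$

*A distant tree.* Let $T^*$ be obtained by pruning $a$ and regrafting it onto the stem of $X_m$. This tree is admissible, and all its wrong quartets contain $a$. Put $s_i=w_0+\dots+w_i$. At most $s_in^2/2$ wrong quartets have $e_i$ in their internal path. If $i\le m-3$ and $\lfloor i/r\rfloor=j$, then $s_i\le\frac43r4^j$ and $e_i$ has length $\varepsilon2^{-j}$. Therefore
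$$\mu_{T^*}\le\frac{\varepsilon n^2}2\Big(\sum_{j=0}^k\tfrac43r^22^j+n2^{-k}\Big)\le\frac{\varepsilon n^2}2\big(\tfrac83M+n\big)2^{-k}\le n^3l_{\min}.$$

Let $y$ be a lineage that reaches the root carrying $\nu_y$ taxa of $X_m$. A wrong quartet involving $y$ consists of $a$, one of these taxa, and taxa $u\in X_i$ and $v\in X_j$ with $1\le i<j<m$. It is resolved as $au|vy$ in $S$ and as $ay|uv$ in $T^*$, so it contributes $-g(a,y,u,v)$. The $\{a,y\}$-component of $Z_{T^*}$ is thus $-\nu_y\varphi_0\sum_{1\le i<j<m}w_iw_j$. These components are orthogonal, and $\mathbb E_0\sum_y\nu_y^2=\rho_m^2w_m^2$. By Lemma 3(a) and (3),
$$\sigma_{T^*}^2\ge\mathbb E_0\varphi_0^2\;\rho_m^2w_m^2\Big(\sum_{1\le i<j<m}w_iw_j\Big)^2\ge\frac{\gamma M^6}2.\tag{5}$$
With $K=3\cdot10^8$, we conclude from (2) that
$$\mu_{T^*}^2/\sigma_{T^*}^2\le Kl_{\min}^2\le40Kr^2\varepsilon^2/n.\tag{6}$$

Lemma 1, (4) and (6) now give $I_r\ge(1-o(1))\varepsilon^2/96$ and $I\le(1+o(1))Kl_{\min}^2/2$. Since $|f(p_{\min})|\sim\frac34l_{\min}^2$, both claims hold with $c=1/(2000K)$ for all sufficiently small $\varepsilon$. $\square$

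**Note.** We have not optimised the constants. A sharper calculation in Appendix A gives a tree on 62 taxa for which $I<I_1$.

For four taxa, the expected Robinson–Foulds distance is twice the error probability (Chan et al., 2022, Corollary 2). One might expect this to hold asymptotically for every tree, because a rare error would involve only one branch. The next result shows otherwise.

**Corollary 5** *For all sufficiently large $n$, there is a species tree on $n$ taxa for which the tree $\hat S$ returned by ASTRAL satisfies*
$$P\big(d(\hat S)>\sqrt{cn/2}\ \big|\ \hat S\ne S\big)\to1\qquad\text{as }N\to\infty.$$

*Proof* Apply Theorem 4 with $r=\lfloor\sqrt{cn/2}\rfloor$, so that $I_r\ge2I$. Then $P(1\le d(\hat S)\le r)\le e^{-2IN+o(N)}$, whereas $P(\hat S\ne S)=e^{-IN+o(N)}$. $\square$

The separation also occurs at sample sizes for which errors are common.

**Corollary 6** *There is an absolute constant $c'>0$ such that, for all sufficiently large $n$, some species tree $S$ on $n$ taxa and some $N$ have the following properties. ASTRAL errs with probability at least $0.4$, but $S$ strictly outscores all its NNIs with probability at least $1-e^{-c'n}$.*

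*Proof* Use the construction with $r=1$, and put $\theta=n/(1000K)$ and $N=\lfloor\theta/\varepsilon^2\rfloor$. For admissible $T$, the ratio $\mu_T/\varepsilon$ does not depend on $\varepsilon$. By the central limit theorem for bounded triangular arrays, the probability that $T$ outscores $S$, with or without ties, tends to $\Phi(-\sqrt\theta\,\mu_T/(\varepsilon\sigma_T))$ as $\varepsilon\to0$. Here $\Phi$ is the standard normal distribution function.

By (6), this limit is at least $\Phi(-0.2)>0.42$ for $T^*$. By (4), it is at most $e^{-\theta/96}$ for each admissible NNI. For any other NNI the probability is at most $e^{-I(T)N}$, which tends to 0 by Lemma 1. A union bound over the $2(n-3)$ NNIs completes the proof. $\square$

## 4 General species tree

We now show that the factor $n$ is optimal when $l_{\min}$ is small. By Lemma 3(b), if all NNIs have large exponents, then each short branch is long relative to $\rho(X)$ for the clades $X$ around it. The following lemma turns this local condition into a bound for every admissible tree. We work in the setting of Section 2.

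**Lemma 7** *Let $z$ be a polytomy and let $\delta>0$. Suppose that $l_e\ge\delta\rho(X)$ for every short branch $e$ contracted to $z$ and each of the four clades $X$ around $e$. Let $T$ be admissible, and let $\mathcal F$ be the set of all its wrong quartets at $z$. Then*
$$\Big(\sum_{\{i,j\}}\rho_i^2\rho_j^2W_{ij}^2\Big)^{1/2}\le\frac{34}\delta\sum_{q\in\mathcal F}l_q.$$

*Proof* For functions $\chi$ of one taxon and $F$ of two taxa, define the seminorms
$$\|\chi\|^2=\sum_i\rho_i^2\Big(\sum_{x\in i}\chi(x)\Big)^2,\qquad\|F\|^2=\sum_{i,j}\rho_i^2\rho_j^2\Big(\sum_{x\in i,\,y\in j}F(x,y)\Big)^2.$$
Both are monotone on nonnegative functions. The function $\chi(x)\chi'(y)$ has seminorm $\|\chi\|\|\chi'\|$. We also have $\|\chi\|\le\sum_x|\chi(x)|$, and $\|\mathbf 1_X\|=\rho(X)|X|$ for a union $X$ of blocks.

Fix taxa $s,t$ in different blocks. Let $\Delta(x,y)$ be 1 if $\{x,y,s,t\}\in\mathcal F$ and 0 otherwise. Let $L$ be the sum of $l_q$ over the quartets of $\mathcal F$ that contain $s$ and $t$. We claim that
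$$\|\Delta\|\le8L/\delta.\tag{7}$$
The sum of the functions $\Delta$ over all pairs $\{s,t\}$ has squared seminorm $2\sum_{\{i,j\}}\rho_i^2\rho_j^2W_{ij}^2$. Each quartet contains six pairs and $48/\sqrt2<34$, so (7) and the triangle inequality imply the lemma.

To prove (7), regard each block as a single leaf of $S$ and of $T$, and consider only taxa $x,y$ outside the blocks of $s$ and $t$. Let $P_1,P_2,\dots$ be the clades hanging off the path from $s$ to $t$ in $S$, in order. Let $\pi(x)$ be the position at which $x$ attaches to the corresponding path in $T$. Then
$$\Delta(x,y)=\begin{cases}\mathbf 1\{\pi(x)\ne\pi(y)\}&\text{if }x,y\in P_i,\\ \mathbf 1\{\pi(x)\ge\pi(y)\}&\text{if }x\in P_i,\ y\in P_j,\ i<j.\end{cases}$$

The unordered pairs of taxa in different blocks are partitioned into rectangles $X\times Y$ of two kinds. In both cases below, $x,x'\in X$ and $y,y'\in Y$ are arbitrary.

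- $X$ and $Y$ are the two child clades of a vertex within some $P_i$, where $P_i$ is directed away from the path. The triangle inequality for the discrete metric gives
$$\Delta(x,y)\le\Delta(x,y')+\Delta(x',y)+\Delta(x',y').$$
- $X=P_i$ and $Y=P_j$ with $i<j$. Then
$$\Delta(x,y)\le\Delta(x,y')+\Delta(x',y)+\Delta(x,x')\Delta(y,y').$$
Indeed, if the product vanishes, then $\pi(x)=\pi(x')$ or $\pi(y)=\pi(y')$, and one of the first two terms equals the left side.

On each rectangle, the quartets $\{x,y,s,t\}$ share one internal path. Each of $X$ and $Y$ is a clade around an end branch of this path. Its length $l$ therefore satisfies $l\ge\delta\max(\rho(X),\rho(Y))$.

We average the two inequalities over $x'$ and $y'$. Let $\nu=\sum_{X\times Y}\Delta$. As functions of $(x,y)\in X\times Y$, the averages of $\Delta(x,y')$, $\Delta(x',y)$ and $\Delta(x',y')$ have seminorms at most $\nu\rho(Y)$, $\nu\rho(X)$ and $\nu\rho(X)\rho(Y)$ respectively. Each is at most $\nu l/\delta$. If $R$ is the sum of these three averages over all rectangles, then $\|R\|\le3L/\delta$.

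The product term averages to $\chi(x)\chi(y)$, where $\chi(x)=|P_i|^{-1}\sum_{x'\in P_i}\Delta(x,x')$ for $x\in P_i$. Thus
$$\Delta(x,y)\le R(x,y)+R(y,x)+\chi(x)\chi(y),\qquad\text{so}\qquad\|\Delta\|\le6L/\delta+\|\chi\|^2.$$
The $P_i$ are disjoint unions of blocks and $0\le\chi\le1$. Hence
$$\|\chi\|^2=\sum_i\|\chi\mathbf 1_{P_i}\|^2\le\sum_i\|\mathbf 1_{P_i}\|\sum_{x\in P_i}\chi(x)=\sum_i\rho(P_i)\sum_{x,x'\in P_i}\Delta(x,x').$$

If $P_i$ is a single block, its term vanishes. Otherwise it has child clades $P'$ and $P''$, and the triangle inequality gives $\rho(P_i)\le\max(\rho(P'),\rho(P''))$. The stem of $P_i$ therefore has length at least $\delta\rho(P_i)$. This stem lies on the internal path of every quartet counted in the $i$th term, and each quartet is counted twice. Hence $\|\chi\|^2\le2L/\delta$, which proves (7). $\square$

**Theorem 8** *Let $C=2\cdot10^5$. For each $n\ge4$ there is $l_0(n)>0$ such that, under the MSC, every species tree on $n$ taxa with $l_{\min}\le l_0(n)$ satisfies*
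$$I\le I_1\le CnI.$$

*Proof* The first inequality holds by definition. Suppose that the second fails for a sequence of trees with $l_{\min}\to0$. Passing to a subsequence, we may assume that the rooted topology is fixed and that all branch lengths converge in $[0,\infty]$.

For each tree in the sequence, let $\tau$ be the minimum of $\mu_T/\sigma_T$ over admissible NNIs. Lemma 1 gives $I_1\sim\tau^2/2$. By Lemma 3(b), the hypothesis of Lemma 7 holds at every polytomy with $\delta=\tau\sqrt{\gamma/n}$.

Let $T$ be any admissible tree, and split $Z_T$ according to the polytomy of each wrong quartet. Lemmas 2 and 7 and the triangle inequality in $L^2$ give $\sigma_T\le34\mu_T/\delta$. By Lemma 1, $I\ge(1-o(1))\delta^2/(2\cdot34^2)$. It follows that
$$\limsup I_1/I\le34^2n/\gamma=173400\,n<Cn,$$
a contradiction. $\square$

Together with Theorem 4 for $r=1$, this determines the order of the worst case. For every $n\ge5$,
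$$cn\;\le\;\lim_{l\to0}\ \sup\Big\{\frac{I_1}I:\ S\text{ has }n\text{ taxa and }l_{\min}\le l\Big\}\;\le\;Cn.$$

## 5 Discussion

We have shown how far the lower bound in (1) can be improved by analysing NNIs. Even an exact treatment of the dependence between quartets can leave a factor of order $n$, and this is the worst possible order as the shortest branch tends to 0. To obtain the growth constant within a constant factor on every species tree from a Robinson–Foulds neighbourhood, the radius of that neighbourhood must be at least of order $\sqrt n$. Our proofs do not use the positive correlation assumption of Chan et al.

The examples are worst cases, with very short and carefully graded branches. We do not claim that non-local errors dominate on typical data. They do show that high reliability against every NNI need not imply that the species tree is recovered (Corollary 6).

Two questions remain open. The threshold $l_0(n)$ in Theorem 8 comes from compactness and is not explicit, and we do not know whether the theorem holds without it. We also have no matching upper bound for the factor $n/r^2$ when $r$ grows with $n$. In particular, we do not know whether the most likely error can involve more than order $\sqrt n$ branches.

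## References

Allman, E.S., Degnan, J.H., Rhodes, J.A. (2011). Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.*, 62(6), 833–862.

Chan, Y., Li, Q., Scornavacca, C. (2022). The large-sample asymptotic behaviour of quartet-based summary methods for species tree inference. *J. Math. Biol.*, 85(3). doi:10.1007/s00285-022-01786-4.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). Springer.

Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Ann. Stat.*, 9(3), 586–596.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.*, 19(3), 293–325.

Kingman, J.F.C. (1982). The coalescent. *Stoch. Process. Appl.*, 13(3), 235–248.

Mirarab, S., Reaz, R., Bayzid, M.S., Zimmermann, T., Swenson, M.S., Warnow, T. (2014). ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, 30(17), i541–i548.

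Rannala, B., & Yang, Z. (2003). Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics*, 164(4), 1645–1656.

Sayyari, E., & Mirarab, S. (2016). Fast coalescent-based computation of local branch support from quartet frequencies. *Mol. Biol. Evol.*, 33(7), 1654–1668.

Shekhar, S., Roch, S., Mirarab, S. (2017). Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 15(5), 1738–1747.

Wilkinson, M. (1996). Majority-rule reduced consensus trees and their use in bootstrapping. *Mol. Biol. Evol.*, 13(3), 437–444.

## Appendix A An example with 62 taxa

We first compute $\mathbb E_0\varphi_0^2$ for a polytomy at the root. Let $\kappa=P(xy|uv\mid\omega,\xi_x,\xi_y)$. Then $\varphi_0=(3\kappa-1)/2$ and $\mathbb E_0\kappa=1/3$. Moreover, $\mathbb E_0\kappa^2$ is the probability that a Kingman tree on six lineages displays both $xy|uv$ and $xy|u'v'$.

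This unrooted tree is a caterpillar with probability $4/5$, and otherwise has three cherries. The event always occurs if $x,y$ form a cherry. It has conditional probability $1/3$ if they are the two middle leaves of a caterpillar, and it is impossible otherwise. Hence
$$\mathbb E_0\kappa^2=\frac45\cdot\frac{2+1/3}{15}+\frac15\cdot\frac3{15}=\frac{37}{225},\qquad\mathbb E_0\varphi_0^2=\frac3{25}.$$

The only nonzero components of $g$ of order at most two are indexed by $\{x,y\}$, $\{u,v\}$, $\{x,u\}$ and $\{y,v\}$, and each has second moment $3/25$. Since $\mathbb E_0g^2=2/3$, the higher components have total second moment $14/75$. An NNI at $e$ that exchanges $XY|UV$ and $XU|YV$ therefore satisfies
$$\frac{l_e^2\sigma_T^2}{\mu_T^2}\le\frac3{25}\big(\rho(X)^2+\rho(V)^2\big)\big(\rho(Y)^2+\rho(U)^2\big)+\frac{14}{75}\Pi,\tag{8}$$
where $\Pi$ is the product of the three largest of the four values of $\rho^2$.

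Arrange five blocks of sizes $1,1,20,20,20$ as in Section 3, with $m=4$. Give $e_1$ and $e_2$ the lengths $5\varepsilon$ and $3\varepsilon$. By choosing the lengths within the clades, we can make $(\rho_2^2,\rho_3^2,\rho_4^2)$ arbitrarily close to $(\frac1{20},\frac1{20},1)$. The final inequalities below are strict, so we may compute with these values.

Around $e_1$, the values of $\rho^2$ are $1,1,\frac1{20},\frac{21}{80}$, and the right side of (8) is less than $0.2081$. Around $e_2$, they are $\frac12,\frac1{20},\frac1{20},1$, and it is less than $0.074$. All four admissible NNIs thus have $\mu_T^2/\sigma_T^2>120\varepsilon^2$.

For $T^*$, there are 1200 wrong quartets whose internal path uses $e_1$ and 8400 whose path uses $e_2$, so $\mu_{T^*}=31200\varepsilon$. The first inequality in (5) gives $\sigma_{T^*}^2\ge\frac3{25}(20\cdot440)^2$. Hence $\mu_{T^*}^2/\sigma_{T^*}^2<105\varepsilon^2$, and Lemma 1 shows that $I<I_1$ for all sufficiently small $\varepsilon$.
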